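# Unit Steps and Superlinear Convergence in BFGS SQP Methods without Rate Assumptions on the Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the SQP method of Gill, Murray, Saunders and Wright, which searches an augmented Lagrangian in the variable $x$, the multiplier $\lambda$ and the slacks together. Its unit-step theorem assumes $q$-superlinear convergence in $\lambda$ and a positive lower bound on $|\Delta x|/|\Delta\lambda|$. We remove both assumptions. For the BFGS update we also remove all assumptions on the generated matrices.

For smooth convex programs with a uniformly convex objective and a unique multiplier, every bounded sequence of pairs generated by the BFGS method converges $q$-superlinearly in $x$ and in $(x,\lambda)$, eventually with unit steps. If the feasible set is bounded, a simple safeguard makes the boundedness automatic.

For nonconvex problems we use a curvature correction in the update and assume bounded iterates. Under a constraint qualification, some limit point is a KKT point. If $x$ converges to a KKT point with a unique multiplier and strong second-order sufficiency, and the curvature threshold is small enough, the undamped update gives $r$-superlinear convergence. With a sufficiently large augmentation term, the convergence in $x$ is $q$-superlinear. An example shows that the penalty parameter can tend to infinity from an open set of starting points.

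**Key words:** SQP method, BFGS update, augmented Lagrangian, Maratos effect, global convergence, superlinear convergence

Mathematics Subject Classification: 90C55, 90C53, 65K05

# 1 Introduction

The subject of this paper is the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)=0\ (i\in\mathcal E),\quad h_i(x)\le 0\ (i\in\mathcal I), \tag{1.1}$$

where $x\in\mathbb R^n$ and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. Multipliers belong to $\Lambda=\{\lambda:\lambda_{\mathcal I}\ge0\}$ and slacks to $\mathcal S=\{t:t_{\mathcal E}=0,\ t_{\mathcal I}\ge0\}$. The *Lagrangian* is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and the *augmented Lagrangian* is

$$L(x,\lambda,t;\rho)=f(x)+\lambda^T(h(x)+t)+\tfrac12\rho\,|h(x)+t|^2 . \tag{1.2}$$

We consider the following method.

ALGORITHM (Line Search SQP Method):

Choose $x_0$, $\lambda_0\in\Lambda$, $\rho_{-1}>0$, a symmetric positive definite $B_0$, and $M\in(0,\infty]$. For $k=0,1,\dots$ do

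1. Let $p_k$ be the solution, and $\mu_k$ any multiplier, of
$$\text{minimize } \nabla f(x_k)^Tp+\tfrac12p^TB_kp\quad\text{subject to } -h(x_k)-\nabla h(x_k)^Tp\in\mathcal S. \tag{1.3}$$
Stop if $p_k=0$. Put $\hat t_k=-h(x_k)-\nabla h(x_k)^Tp_k$ and $\zeta_k=\mu_k-\lambda_k$. Put $\theta_k=1$ if $|\mu_k|(|p_k|+|B_kp_k|)\le M$, and $\theta_k=0$ otherwise.

2. Let $t_k$ minimize $L(x_k,\lambda_k,\cdot\,;\rho_{k-1})$ over $\mathcal S$. Put $r_k=h(x_k)+t_k$ and
$$\phi_k(\alpha;\rho)=L\big(x_k+\alpha p_k,\ \lambda_k+\alpha\theta_k\zeta_k,\ t_k+\alpha(\hat t_k-t_k);\ \rho\big).$$

3. If $\phi_k'(0;\rho_{k-1})\le-\frac12p_k^TB_kp_k$, put $\rho_k=\rho_{k-1}$. Otherwise put
$$\rho_k=\max\{2|\zeta_k|/|r_k|,\ 2\rho_{k-1}\}. \tag{1.4}$$

4. Find $\alpha_k\in(0,1]$ by a line search on $\phi_k=\phi_k(\cdot\,;\rho_k)$. Put $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k\theta_k\zeta_k$. Choose a symmetric positive definite $B_{k+1}$.

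For $M=\infty$ this is the method of Gill, Murray, Saunders and Wright (1986), the model for the code NPSOL. A finite $M$ is an optional safeguard introduced here.

Fix $0<\eta_1<\frac12$, $\eta_1\le\eta_2<1$ and $0<\beta<1$, and write $\Delta_k=-\phi_k'(0)$. We require three properties of the line search.

- L1. $\phi_k(\alpha_k)\le\phi_k(0)-\eta_1\alpha_k\Delta_k$.
- L2. If $\phi_k(1)\le\phi_k(0)-\eta_1\Delta_k$ and $\phi_k'(1)\le\eta_2\Delta_k$, then $\alpha_k=1$.
- L3. If $\alpha_k<1$, then $\phi_k'(a)\ge-\eta_2\Delta_k$ for some $a\in(0,1]$ with $\beta a\le\alpha_k$.

These hold for a Wolfe search on $(0,1]$ that tries the unit step first. By the mean value theorem they also hold for Armijo backtracking.

The *BFGS method* is the case

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k},\qquad \hat y_k=\pi_ky_k+(1-\pi_k)B_ks_k,\quad \tfrac12\le\pi_k\le1. \tag{1.5}$$

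The undamped update has $\pi_k=1$. The damping rule of Powell (1978) gives $\pi_k\ge0.8$ when $y_k^Ts_k>0$. The usual choice of $y_k$ is

$$y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}). \tag{1.6}$$

For nonconvex problems we fix $\sigma\ge0$ and $\nu>0$ and use

$$\tilde y_k=y_k^\ell+\sigma\sum_i w_i\nabla h_i(x_{k+1})\nabla h_i(x_{k+1})^Ts_k,\qquad y_k=\tilde y_k+\max\Big\{0,\ \nu-\frac{\tilde y_k^Ts_k}{|s_k|^2}\Big\}s_k, \tag{1.7}$$

where $w_i=1$ on $\mathcal E$ and $w_i=\lambda_{k+1,i}$ on $\mathcal I$. The term in $\sigma$ is a weighted form of the structured augmentation of Tapia (1988).

A sequence $z_k\to z_*$ converges *$q$-superlinearly* if $|z_{k+1}-z_*|=o(|z_k-z_*|)$, and *$r$-superlinearly* if $|z_k-z_*|^{1/k}\to0$.

The theory of full SQP steps is well developed. The condition of Dennis and Moré (1974) was adapted to the variable $x$ by Boggs, Tolle and Wang (1982) and Fontecilla, Steihaug and Tapia (1987). Bonnans (1994) and Fernández, Izmailov and Solodov (2010) treated inequalities without strict complementarity. The difference between rates in $x$ and in $(x,\lambda)$ is still under study; see Wu, Wang and Hu (2026).

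A line search may reject full steps arbitrarily near a solution, as Maratos (1978) observed. Powell and Yuan (1986) avoided this with a differentiable exact penalty function, and Berahas, Bollapragada and Shi (2024) with a modified acceptance test. The remedy of Schittkowski (1981), (1983) and of Gill, Murray, Saunders and Wright is to search in $x$ and $\lambda$ together; see also Murray and Prieto (1995). Gill, Murray, Saunders and Wright proved global convergence assuming that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. To obtain unit steps they also assumed that both $\{x_k\}$ and $\{\lambda_k\}$ converge $q$-superlinearly under full steps, and that

$$\liminf_{k\to\infty}|p_k|/|\zeta_k|>0. \tag{1.8}$$

Chiang and Tapia (1989) examined these assumptions. They argued that both (1.8) and any $q$-rate for the multiplier are restrictive. Their work leaves a question: does this line search preserve superlinear convergence when the multiplier behaves as it actually does?

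For the BFGS method one would also like to assume nothing about $B_k$, as Powell (1976) did for unconstrained convex problems. The closest constrained results known to us are the following.

- Byrd and Nocedal (1991) analyzed reduced Hessian methods for equality constraints, where the rate is two-step superlinear.
- Byrd, Tapia and Zhang (1992) obtained superlinear rates for a full-step augmented Lagrangian BFGS method that is assumed to converge.
- Armand, Gilbert and Jan-Jégou (2000) proved $q$-superlinear convergence of a BFGS interior method for a fixed barrier parameter.

We are not aware of such an analysis for the algorithm above. The obstacle is that one poor matrix can make $\rho_k$ very large, and a large $\rho_k$ can shorten many later steps. We show that the number of steps lost in this way is controlled by the amount that the update subtracts from the trace of $B_k$.

Section 2 contains our assumptions and estimates for the subproblem. In Section 3 we analyze the line search and prove the unit-step theorem without rate assumptions on the multiplier. Section 4 contains the counting argument and the global convergence theorem. In Section 5 we prove the main results, on the rate of the BFGS method, and give a convex example in which (1.8) fails and $\rho_k\to\infty$. Section 6 contains concluding remarks.

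# 2 Preliminaries

We write $|\cdot|$ for the $\ell_2$ norm and $a_+$ for $\max\{a,0\}$. In arguments about one iteration we drop the index $k$. The letters $c$ and $C$ denote positive constants that may depend on the run but not on $k$.

The following assumptions are in force until Theorem 5.3, where they are verified.

- A1. The functions $f$ and $h$ have locally Lipschitz second derivatives on $\mathbb R^n$.
- A2. The algorithm does not stop, and $\{x_k\}$ lies in a compact set $X$. At each $x\in X$ the gradients $\nabla h_i(x)$, $i\in\mathcal E$, are independent, and the linearized constraints have a solution that satisfies all the inequalities strictly.
- A3. Either $M<\infty$ or $\{\lambda_k\}$ is bounded.

For rates of convergence we add two more.

- A4. The point $x_*\in X$ is a KKT point with a unique multiplier $\lambda_*$. Moreover $v^TA_*v>0$ whenever $v\ne0$ and $J^Tv=0$. Here $A_*=\nabla_x^2\ell(x_*,\lambda_*)$, and $J$ has columns $\nabla h_i(x_*)$ for $i\in P=\mathcal E\cup\{i\in\mathcal I:\lambda_{*,i}>0\}$.
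- A5. The point $x_*$ is the only KKT point in $X$, and $f(x)>f(x_*)$ at every other feasible point of $X$.

Strict complementarity is not assumed. Since $p_k\neq0$, no iterate is a KKT point.

Suppose that an infinite sequence $\{x_k\}$ converges to a point satisfying A4. Then A2 and A5 hold automatically once finitely many iterations are discarded, with $X=\{x_k\}\cup\{x_*\}$. Indeed, $x_*$ is a strict local minimizer. Uniqueness of the multiplier implies the Mangasarian–Fromovitz condition at $x_*$, and hence the condition in A2 near $x_*$.

A matrix $G=A_*+J\Sigma J^T$ with $\Sigma$ symmetric positive semidefinite is called *admissible*. Under A4, Finsler's lemma gives a $\sigma_0\geq0$ for which $A_*+\sigma_0JJ^T$ is positive definite.

The optimality conditions for (1.3) are

$$\nabla_x\ell(x,\mu)=-Bp,\qquad \mu\in\Lambda,\quad \hat t\in\mathcal S,\quad \mu^T\hat t=0. \tag{2.1}$$

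For $i\in\mathcal I$ we have $r_i=\max\{h_i,-\lambda_i/\rho_{k-1}\}$. Since $\lambda_k\in\Lambda$, it follows that $|r_i|\le|h_i|$ and $|t_i|\le|h_i|$ for all $i$. Put

$$b_k=p_k^TB_kp_k,\qquad d_k=\frac{|B_kp_k|^2}{b_k},\qquad \gamma_k=\max\Big\{d_k,\frac{|p_k|^2}{b_k}\Big\}\ge1 .$$

Then $|p|,|Bp|\le(\gamma b)^{1/2}$ and $b/|p|^2\le|Bp|/|p|\le d$. We call iteration $k$ *$T$-good* if $\gamma_k\le T$. Constants that may also depend on $T$ are written $c_T$ and $C_T$.

**Lemma 2.1** *The sequence $\{\lambda_k\}$ is bounded, and at every iteration*

$$|\mu|\le C(1+|Bp|+\mu^Tt+|\mu||r|), \tag{2.2}$$

$$|p|+|Bp|+|\mu|\le C\gamma . \tag{2.3}$$

*Proof.* By A2, if $x\in X$, $\mu\in\Lambda$, $\nabla h(x)\mu=0$ and $\mu^Th(x)\ge0$, then $\mu=0$. Compactness and homogeneity therefore give

$$|\mu|\le C\big(|\nabla h(x)\mu|+(-\mu^Th(x))_+\big)\qquad(x\in X,\ \mu\in\Lambda).$$

By (2.1) we have $|\nabla h\,\mu|\le C+|Bp|$ and

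$$-\mu^Th=\mu^Tt-\mu^Tr=-\nabla f^Tp-b.$$

The first expression gives (2.2). The second gives $|\mu|\le C(1+|p|+|Bp|)$, and then $b\le C(|p|+|\mu|)\le C(1+(\gamma b)^{1/2})$. Hence $b\le C\gamma$, and (2.3) follows.

Now let $M<\infty$ and $\theta_k=1$. If $|p|+|Bp|\ge1$ then $|\mu|\le M$, and otherwise $|\mu|\le C$. Each $\lambda_k$ is a convex combination of $\lambda_0$ and such multipliers. $\square$

We treat two situations together. In the *regular case* A4 and A5 hold, and we put

$$e_k=x_k-x_*,\qquad \varepsilon_k=|e_k|,\qquad f_*=f(x_*).$$

In the *empty case* $X$ contains no KKT point, and we put

$$\varepsilon_k=1,\qquad\lambda_*=0,\qquad f_*=\min_Xf-1.$$

The empty case will be shown to be impossible for the BFGS method. In either case $\delta_k=\varepsilon_k+|\lambda_k-\lambda_*|$ is positive and bounded.

**Lemma 2.2** *In either case $|r|\le C\delta$ and*

$$|p|+|Bp|+|\mu-\lambda_*|\le C\gamma^2\varepsilon . \tag{2.4}$$

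*In particular $|\zeta|\le C_T\delta$ at $T$-good iterations.*

*Proof.* By Lemma 2.1 we need only consider the regular case with $\varepsilon$ small. If $h_i(x_*)=0$, then $|r_i|\le|h_i|\le C\varepsilon$. Otherwise $\lambda_{*,i}=0$ and $|r_i|\le\lambda_i/\rho_{-1}\le C\delta$.

Put $t_*=-h(x_*)$, $z=e+p$, and

$$u=-\nabla h(x)(\mu-\lambda_*)=Bp+\nabla_x\ell(x,\lambda_*)=Bp+A_*e+O(\varepsilon^2). \tag{2.5}$$

The multiplier set $\{\mu\in\Lambda:\nabla h(x_*)(\mu-\lambda_*)=0,\ \mu^Tt_*=0\}$ is $\{\lambda_*\}$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Since $\nabla h(x)-\nabla h(x_*)=O(\varepsilon)$, this gives

$$|\mu-\lambda_*|\le C(|u|+\mu^Tt_*). \tag{2.6}$$

Taylor's theorem gives

$$\nabla h(x)^Te=h(x)+t_*+O(\varepsilon^2),\qquad \nabla h(x)^Tz=t_*-\hat t+O(\varepsilon^2). \tag{2.7}$$

Thus $-u^Tz=\mu^Tt_*+\lambda_*^T\hat t+O(|\mu-\lambda_*|\varepsilon^2)$, and by (2.6)

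$$u^Tz+\tfrac12\mu^Tt_*+\lambda_*^T\hat t\le C|u|\varepsilon^2 . \tag{2.8}$$

The last two terms on the left are nonnegative. Substituting (2.5), we obtain

$$b\le C\varepsilon(|p|+|Bp|+\varepsilon)\le C\varepsilon\big((\gamma b)^{1/2}+\varepsilon\big).$$

So $b\le C\gamma\varepsilon^2$, and $|p|$, $|Bp|$, $|u|$, $|z|$ are at most $C\gamma\varepsilon$. Now (2.8) gives $\mu^Tt_*\le C\gamma^2\varepsilon^2$, and (2.6) completes the proof. $\square$

The next lemma is a form of the familiar Dennis–Moré estimate.

**Lemma 2.3** *In the regular case let $G$ be admissible. At $T$-good iterations*

$$|e+p|\le C_T\big(|(B-G)p|+\varepsilon^{3/2}\big).$$

*If $G=A_*$, the same bound holds for $|\mu-\lambda_*|$.*

*Proof.* By (2.3) we may assume that $\varepsilon$ is small, depending on $T$. By (2.5),

$$u=(B-G)p+A_*z+J\Sigma J^Tp+O(\varepsilon^2).$$

The vector $t_*$ vanishes on $P$, and $|\hat t_P|\le C\lambda_*^T\hat t$. Hence (2.7) gives $|J^Tz|\le C\lambda_*^T\hat t+C_T\varepsilon^2$. Since $|p|,|z|,|u|\le C_T\varepsilon$, it follows from (2.8) that

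$$c|z|^2\le z^TA_*z+\sigma_0|J^Tz|^2\le|(B-G)p|\,|z|+C_T\varepsilon^3-(1-C_T\varepsilon)\lambda_*^T\hat t .$$

This proves the first bound. If $G=A_*$, then $|u|$ satisfies the same bound. Now apply (2.6) and $\mu^Tt_*\le C_T\varepsilon^2$. $\square$

**Lemma 2.4** *In either case suppose that $r_k\to0$, and put $\Gamma_k=f(x_k)-f_*+\lambda_*^Tr_k$. For all large $k$,*

$$c\varepsilon^2-C|r|^2\le\Gamma\le C\big(|Bp|^2+|r|^2+\mu^Tt\big).$$

*Proof.* First consider the iterations with $\varepsilon_k\ge\bar\varepsilon$, for any fixed $\bar\varepsilon>0$. Their limit points are feasible. By A5, or by the definition of $f_*$ in the empty case, $\Gamma_k$ eventually lies between two positive constants.

Suppose that $|Bp|+\mu^Tt\to0$ along a subsequence of these iterations. By (2.2), $\mu$ is bounded there. Passing to the limit in $\nabla_x\ell(x,\mu)=-Bp$, $h=r-t$ and $\mu^Th=\mu^Tr-\mu^Tt$ gives a KKT point in $X$, different from $x_*$ in the regular case. This is impossible. So both inequalities hold at these iterations.

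It remains to treat the regular case with $\varepsilon$ and $|r|$ small. We have $J^Te=r_P-t_P+O(\varepsilon^2)$. Also $|t_P|\le C\varepsilon$ and $|t_P|\le C\lambda_*^Tt$, so

$$|J^Te|^2\le C(|r|^2+\varepsilon\lambda_*^Tt+\varepsilon^4).$$

Since $A_*+\sigma_0JJ^T$ is positive definite,

$$e^TA_*e+\tfrac12\lambda_*^Tt\ge c\varepsilon^2-C|r|^2 . \tag{2.9}$$

As $\Gamma=\frac12e^TA_*e+\lambda_*^Tt+O(\varepsilon^3)$, the lower bound follows.

For the upper bound, multiply (2.5) by $e$ and use (2.7) with $h=r-t$. This gives

$$e^TA_*e+\lambda_*^Tt+\mu^Tt_*\le\mu^Tt+|Bp|\varepsilon+C\varepsilon^3+|\mu-\lambda_*|(|r|+C\varepsilon^2).$$

By (2.6), $|\mu-\lambda_*|\le C(|Bp|+\varepsilon+\mu^Tt_*)$, and the resulting term in $\mu^Tt_*$ can be absorbed on the left. Using (2.9) and Young's inequality we obtain $\varepsilon^2+\lambda_*^Tt\le C(|Bp|^2+|r|^2+\mu^Tt)$, which bounds $\Gamma$. $\square$

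# 3 Fundamental Line Search Estimates and Consequences

In this section the $B_k$ are arbitrary symmetric positive definite matrices. Put

$$w(\alpha)=h(x+\alpha p)-h(x)-\alpha\nabla h(x)^Tp,\qquad r(\alpha)=(1-\alpha)r+w(\alpha).$$

Since $\mu^T\hat t=0$ and $\lambda+\alpha\theta\zeta=\mu-(1-\alpha\theta)\zeta$, we have

$$\phi(\alpha;\rho)=\ell(x+\alpha p,\mu)+(1-\alpha)\mu^Tt-(1-\alpha\theta)\zeta^Tr(\alpha)+\tfrac12\rho|r(\alpha)|^2 , \tag{3.1}$$

$$-\phi'(0;\rho)=b+\mu^Tt+\rho|r|^2-(1+\theta)\zeta^Tr . \tag{3.2}$$

We call $k$ a *raise* if (1.4) is used. At a raise, $\frac12b+\mu^Tt+\rho_{k-1}|r|^2<2|\zeta||r|$. Hence $r\ne0$ and

$$\rho_k|r|\le4|\zeta|,\qquad b+\mu^Tt\le4|\zeta||r|,\qquad \rho_k(b+\mu^Tt)\le16|\zeta|^2 . \tag{3.3}$$

At every iteration $\Delta\ge\frac12b$. From now on $\rho$ means $\rho_k$.

Put $L_k=\phi_k(0)$ and $\bar L_{k+1}=L(x_{k+1},\lambda_{k+1},t_{k+1};\rho_k)$. By L1 and the choice of $t_{k+1}$,

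$$\bar L_{k+1}\le L_k-\eta_1\alpha_k\Delta_k . \tag{3.4}$$

Moreover $L_{k+1}=\bar L_{k+1}$ unless $k+1$ is a raise.

The effect of the penalty parameter on the steplength is measured by

$$\chi_k=\rho_k|r_k|+\rho_k^{1/2}|p_k| .$$

**Lemma 3.1** *Let $c_0=\frac14\min\{1-2\eta_1,\eta_2\}$. At $T$-good iterations the following hold.*

(i) *$\alpha_k\ge c_T/(1+\chi_k)$.*

(ii) *In the regular case there is a $\tau_T>0$ such that $\alpha_k=\theta_k=1$ whenever $\delta_k+\chi_k\le\tau_T$ and $p_k^TA_*p_k\le(1+c_0)b_k$.*

*Proof.* By (2.3), $|p|$ and $|\mu|$ are at most $C_T$. Thus $|w|\le C_T\alpha^2|p|^2$ and $|w'|\le C_T\alpha|p|^2$ on $[0,1]$. Differentiating (3.1) gives

$$\begin{aligned}\phi'(\alpha)={}&-(1-\alpha)\Delta+\big[\nabla_x\ell(x+\alpha p,\mu)^Tp+(1-\alpha)b\big]-\alpha\mu^Tt+\alpha(1-\theta)\zeta^Tr\\&+\zeta^T\big(\theta w-(1-\alpha\theta)w'\big)+\rho r^T\big((1-\alpha)w'-w\big)+\rho w^Tw' .\end{aligned}$$

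Let $W=\nabla_x^2\ell(x,\mu)$. By (2.1), the bracket is at most $\alpha p^T(W-B)p+C_T\alpha|p|^3$. If $\theta=0$, then $M<C_T|p|$, so $|\zeta^Tr|\le C_T|\zeta||p|^2$. In all cases, therefore,

$$\phi'(\alpha)\le-(1-\alpha)\Delta+\alpha p^T(W-B)p+C_T\alpha|p|^2\big(|p|+|\zeta|+\rho|r|+\alpha^2\rho|p|^2\big). \tag{3.5}$$

Note that $|p|^2\le Tb\le2T\Delta$.

If $\alpha_k<1$, apply (3.5) at the point $a$ of L3. With $v=a(1+\chi)$ we obtain $1-\eta_2\le C_T(v+v^2)$. So $v\ge c_T$, which proves (i).

For (ii), Lemma 2.2 gives $|W-A_*|+|p|+|Bp|+|\zeta|\le C_T\delta$. If $\tau_T$ is small, then $\theta=1$ and

$$\phi'(\alpha)\le-(1-\alpha)\Delta+2c_0\alpha b\le-(1-\alpha)\Delta+4c_0\alpha\Delta .$$

Hence $\phi'(1)\le\eta_2\Delta$ and $\phi(1)-\phi(0)\le-\frac12(1-4c_0)\Delta\le-\eta_1\Delta$. Now use L2. $\square$

The next proof uses the standard device of dividing the merit function by the penalty parameter.

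**Lemma 3.2** *Suppose that infinitely many iterations are $T$-good. If $\{\rho_k\}$ is bounded, then $p_k\to0$ along these iterations. If $\rho_k\to\infty$, then $r_k\to0$ along the whole sequence.*

*Proof.* Let $F$ be a lower bound for $f(x_k)+\lambda_k^Tr_k$, and put

$$\Phi_k=\frac{L_k-F}{\rho_k}=\frac{f(x_k)+\lambda_k^Tr_k-F}{\rho_k}+\tfrac12|r_k|^2 .$$

Since $\rho_{k+1}\ge\rho_k$, (3.4) gives

$$0\le\Phi_{k+1}\le(\bar L_{k+1}-F)/\rho_k\le\Phi_k-\eta_1\alpha_k\Delta_k/\rho_k . \tag{3.6}$$

So $\{\Phi_k\}$ converges and $\alpha_k\Delta_k/\rho_k\to0$. If $\{\rho_k\}$ is bounded, Lemma 3.1(i) gives $\alpha_k\ge c_T$ at $T$-good iterations, and the first claim follows.

If $\rho_k\to\infty$, then $|r_k|^2\to2\lim\Phi_k$. Suppose that this limit is positive. At late $T$-good iterations, (3.2) gives $\Delta\ge c\rho$, and (3.5) gives $\phi'(\alpha)\le-(1-C_T\alpha)\Delta$. By L3, $\alpha_k\ge c_T$. This contradicts $\alpha_k\Delta_k/\rho_k\to0$. $\square$

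The finer analysis rests on multiplying the merit gap by the penalty parameter. Define

$$\kappa_k=\big(\rho_k(L_k-f_*)\big)_+^{1/2},\qquad \bar\kappa_{k+1}=\big(\rho_k(\bar L_{k+1}-f_*)\big)_+^{1/2}.$$

Then $\bar\kappa_{k+1}\le\kappa_k$, and $\kappa_{k+1}=\bar\kappa_{k+1}$ unless $k+1$ is a raise.

**Lemma 3.3** *In either case suppose that $\rho_k\to\infty$ and $r_k\to0$. For all large $k$ the following hold.*

(i) *$\rho_k^{1/2}\varepsilon_k\le C(\kappa_k+\delta_k)$. If $k$ is $T$-good, then $\chi_k\le C_T(\kappa_k+\delta_k)$.*

(ii) *If $k$ is a raise, then $\kappa_k\le C(1+d_k)^{1/2}+Cd_k|r_k|$. If it is also $T$-good, then $\kappa_k\le C_T\delta_k$.*

(iii) *There is a constant $H_T$ such that, if $k$ is $T$-good and $\kappa_k\ge H_T\delta_k$, then $\bar\kappa_{k+1}\le\kappa_k-c_T\min\{1,\kappa_k\}$.*

*Proof.* Put

$$K=\rho(L_k-f_*)=\rho\Gamma+\rho(\lambda-\lambda_*)^Tr+\tfrac12\rho^2|r|^2 .$$

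The middle term is at most $\frac14\rho^2|r|^2+\delta^2$ in absolute value. For large $k$, Lemma 2.4 and $|Bp|^2=db$ give

$$c\rho\varepsilon^2+\tfrac18\rho^2|r|^2-\delta^2\le K\le C(1+d)\rho(b+\mu^Tt)+\rho^2|r|^2+\delta^2 . \tag{3.7}$$

The left inequality and (2.4) give (i).

At a raise, (3.3) and (3.7) give

$$K\le C(1+d)|\zeta|^2+\delta^2 . \tag{3.8}$$

This proves the second part of (ii). Next, (2.2), (3.3), $r_k\to0$ and the boundedness of $\{\lambda_k\}$ give $|\zeta|\le C(1+|Bp|)$. If $|Bp|\le1$, then $K\le C(1+d)$ by (3.8). If $|Bp|>1$, then (3.3) gives $\rho b\le C|Bp|^2$, that is, $\rho\le Cd$. In that event

$$K\le C\rho+\tfrac12\rho^2|r|^2\le C(d+d^2|r|^2).$$

This proves (ii).

Finally, (3.2) gives $\rho\Delta\ge\rho(b+\mu^Tt)+\frac12\rho^2|r|^2-2|\zeta|^2$. Comparing with (3.7), we have $K\le C_T(\rho\Delta+\delta^2)$ at $T$-good iterations. If $H_T$ is large and $\kappa\ge H_T\delta$, it follows that $\rho\Delta\ge c_T\kappa^2$. By (i) and Lemma 3.1(i) we also have $\alpha\ge c_T/(1+\kappa)$. So (3.4) gives

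$$\bar\kappa_{k+1}^2\le\big(\kappa^2-c_T\kappa\min\{1,\kappa\}\big)_+ ,$$

which implies (iii). $\square$

We can now remove the multiplier assumptions from the unit-step theorem.

**Theorem 3.1** *Assume A4 and let $G$ be admissible. For the line search SQP method the statement*

(i) *$(x_k,\lambda_k)\to(x_*,\lambda_*)$, $\{B_k^{-1}\}$ is bounded, and $|(B_k-G)p_k|/|p_k|\to0$*

*implies the statement*

(ii) *$\alpha_k=\theta_k=1$ for all large $k$, and $\{x_k\}$ converges $q$-superlinearly.*

*If $G=A_*$, then (i) also implies that $|\lambda_{k+1}-\lambda_*|=o(|x_k-x_*|)$ and that $\{(x_k,\lambda_k)\}$ converges $q$-superlinearly.*

*Proof.* After discarding finitely many iterations we are in the regular case. By (i), all iterations are $T$-good for a single $T$.

If $\{\rho_k\}$ is bounded, then $\chi_k\to0$ by Lemma 2.2. Otherwise there are infinitely many raises, and $r_k\to0$. By Lemma 3.3(ii), $\kappa_k\to0$ along the raises. Since $\kappa_k$ does not increase between raises, $\kappa_k\to0$. So $\chi_k\to0$ by Lemma 3.3(i).

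We have $p^TA_*p\le p^TGp=(1+o(1))b$. Hence Lemma 3.1(ii) applies for all large $k$. The rates follow from Lemma 2.3 and (2.4). $\square$

# 4 Implications of the BFGS Update on Convergence in $x$ and $\lambda$

From here on the matrices are generated by (1.5), and we assume

- Y1. $y_k^Ts_k\ge c|s_k|^2$ and $|y_k|\le C|s_k|$.

Under A1–A3 this always holds for (1.7).

Fix a symmetric positive definite $G$. Following Byrd and Nocedal (1989), put $\psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)$, which is positive. For $v^Ts>0$ put

$$D(v,s)=\frac{v^TG^{-1}v}{v^Ts}-1-\ln\frac{v^Ts}{s^TGs},\qquad D_k=D(B_kp_k,p_k).$$

The next lemma is essentially theirs.

**Lemma 4.1** *We have $D_k\ge0$, $d_k\le C(1+D_k)$ and $\gamma_k\le C\exp D_k$. The ratio $|(B_k-G)p_k|/|p_k|$ tends to zero along any subsequence on which $D_k$ does. For $N\geq1$,*

$$\psi(B_N)+\tfrac12\sum_{k<N}D_k\le\psi(B_0)+C\sum_{k<N}\frac{|y_k-Gs_k|}{|s_k|}\le CN . \tag{4.1}$$

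*Proof.* Change coordinates so that $G=I$, scale so that $|s|=1$, and write $v=qs+v_\perp$ with $v_\perp^Ts=0$. Then

$$D=(q-1-\ln q)+|v_\perp|^2/q .$$

Hence $D\ge0$, $|v|^2/q\le2D+2$ and $1/q\le\exp(1+D)$. Also $v-s\to0$ if $D\to0$.

The trace and determinant formulas for (1.5) give

$$\psi(B_{k+1})-\psi(B_k)=D(\hat y_k,s_k)-D_k .$$

Since $D$ is convex in $v$ and $\frac12\le\pi_k\le1$, the right side is at most $D(y_k,s_k)-\frac12D_k$. Finally $D(Gs,s)=0$, so Y1 and the mean value theorem give $D(y_k,s_k)\le C|y_k-Gs_k|/|s_k|$. $\square$

The *density* of a set $S$ of indices is $\limsup_N\#(S\cap[0,N))/N$. A nonnegative sequence $\{a_k\}$ is *tight* if the density of $\{k:a_k>\tau\}$ tends to zero as $\tau\to\infty$. It is *null* if that density is zero for every $\tau>0$. We use the following elementary facts.

- Sums and products of tight sequences are tight. Sums of null sequences are null, and so is the product of a tight sequence and a null sequence.
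- If $\sum_{k<N}a_k=O(N)$, then $\{a_k\}$ is tight. If the sum is $o(N)$, then $\{a_k\}$ is null. For a bounded null sequence the sum is $o(N)$.

By Lemma 4.1, $\{\gamma_k\}$ is tight and

$$\sum_{k<N}d_k\le CN . \tag{4.2}$$

Consequently, if for every $T$ we have $a_k\le C_Ta_k'$ at $T$-good iterations, then $\{a_k\}$ is tight or null whenever $\{a'_k\}$ is.

The next lemma is the central step. By Lemma 3.3, a good iteration lowers a large $\kappa_k$ by a fixed amount. A late raise resets $\kappa_k$ to a value that is small compared with $d_k$ when $d_k$ is large. The sum of the $d_k$ is limited by (4.2).

**Lemma 4.2** *In either case $\{\chi_k\}$ is tight and $\{\varepsilon_k\}$ is null. If $\{\delta_k\}$ is null, then so is $\{\chi_k\}$.*

*Proof.* Suppose first that $\{\rho_k\}$ is bounded. Lemma 2.2 gives $\chi\le C\gamma^2\delta$, which proves both claims about $\chi$. For every large $T$ there are infinitely many $T$-good iterations, and $p_k\to0$ along them by Lemma 3.2. By (2.1) and (2.3), their limit points are KKT points. So we are in the regular case, and $\varepsilon_k\to0$ along these iterations. Hence $\{\varepsilon_k\}$ is null.

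Now let $\rho_k\to\infty$. Then $r_k\to0$ by Lemma 3.2, and Lemma 3.3 applies. For $\tau>0$ let $S(T,\tau)$ be the set of $T$-good $k$ with $\kappa_k\ge\max\{2\tau,H_T\delta_k\}$. For large $k$ in this set, Lemma 3.3(iii) gives

$$(\bar\kappa_{k+1}-\tau)_+\le(\kappa_k-\tau)_+-c_T\min\{1,\tau\}.$$

The quantity $(\kappa_k-\tau)_+$ can increase only at a raise. Summing, we obtain

$$c_T\min\{1,\tau\}\ \#\big(S(T,\tau)\cap[0,N)\big)\le O(1)+\sum_{\text{raises }k\le N}(\kappa_k-\tau)_+ . \tag{4.3}$$

By Lemma 3.3(ii) and the inequality $(a-\tau)_+\le a^2/\tau$, each late term on the right is at most $C(1+d_k)/\tau+Cd_k|r_k|$. By (4.2) and $r_k\to0$, the sum is at most $CN/\tau+o(N)$. So for $\tau\ge1$ the set $S(T,\tau)$ has density at most $C_T/\tau$.

For large $\tau$ this set contains every $T$-good $k$ with $\kappa_k\ge2\tau$. Letting $\tau\to\infty$ and then $T\to\infty$ shows that $\{\kappa_k\}$ is tight. By Lemma 3.3(i), $\{\chi_k\}$ and $\{\rho_k^{1/2}\varepsilon_k\}$ are tight. Since $\rho_k\to\infty$, $\{\varepsilon_k\}$ is null.

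Finally, suppose that $\{\delta_k\}$ is null, and fix $\tau>0$. By the second part of Lemma 3.3(ii), the set $Z$ of raises with $\kappa_k>\tau$ has density zero. By the first part, (4.2) and the Cauchy–Schwarz inequality, the sum in (4.3) is at most

$$C\big(N\,\#(Z\cap[0,N])\big)^{1/2}+o(N)=o(N).$$

Thus every $S(T,\tau)$ has density zero. It follows that $\{\kappa_k\}$ is null, and hence so is $\{\chi_k\}$. $\square$

**Theorem 4.1** *For the BFGS method under A1–A3 and Y1, some limit point of $\{x_k\}$ is a KKT point. If A4 and A5 also hold, then $\{\delta_k\}$ and $\{\chi_k\}$ are null.*

*Proof.* If no limit point is a KKT point, replace $X$ by the closure of $\{x_k\}$. We are then in the empty case, where $\varepsilon_k=1$. This contradicts Lemma 4.2.

In the regular case, Lemma 4.2 and (2.4) show that $\{|\mu_k-\lambda_*|\}$ and $\{|\mu_k|(|p_k|+|B_kp_k|)\}$ are null. Fix $\tau>0$. The set $Z$ of $k$ with $\theta_k=0$ or $|\mu_k-\lambda_*|>\tau$ has density zero.

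The bounded sequence $v_k=(|\lambda_k-\lambda_*|-\tau)_+$ satisfies $v_{k+1}\le(1-\alpha_k)v_k$ for $k\notin Z$. Summing gives $\sum_{k<N}\alpha_kv_k=o(N)$. By Lemmas 3.1(i) and 4.2, $\{1/\alpha_k\}$ is tight. Hence $\{v_k\}$ is null. Since $\tau$ was arbitrary, $\{\delta_k\}$ is null, and by Lemma 4.2 so is $\{\chi_k\}$. $\square$

# 5 Implications of the BFGS Update on the Rates in $x$ and $(x,\lambda)$

We now pass from convergence outside a set of density zero to superlinear convergence of the whole sequence. Densities may also be computed with $N$ restricted to an infinite set $\mathcal N$. Tight and null sequences remain so, and the elementary facts of Section 4 remain valid.

**Lemma 5.1** *Assume A4, A5 and Y1, and let $G$ be admissible and positive definite. Suppose that*

$$\sum_{k<N}\frac{|y_k-Gs_k|}{|s_k|}=o(N)\qquad(N\in\mathcal N).$$

*Then, for $N\in\mathcal N$, all but $o(N)$ of the first $N$ iterations have $\alpha_k=\theta_k=1$, and $\varepsilon_N^{1/N}\to0$.*

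*Proof.* Compute densities along $\mathcal N$. By Lemma 4.1, $\sum_{k<N}D_k=o(N)$, and $\omega_k=|(B_k-G)p_k|/|p_k|$ is null. We have

$$p^TA_*p\le p^TGp\le(1+\gamma\omega)b .$$

Theorem 4.1 and Lemma 3.1(ii) now show that $\alpha_k=\theta_k=1$ outside a set of density zero. By Lemma 2.3 and (2.4), $\{\varepsilon_{k+1}/\varepsilon_k\}$ is null.

At every iteration, (2.4) and Lemma 4.1 give

$$\ln(\varepsilon_{k+1}/\varepsilon_k)\le C+2D_k . \tag{5.1}$$

Fix $\tau\in(0,1)$ and use (5.1) at the $o(N)$ iterations where $\varepsilon_{k+1}>\tau\varepsilon_k$. We obtain $\ln\varepsilon_N\le N\ln\tau+o(N)$. Since $\tau$ was arbitrary, the lemma follows. $\square$

We consider two conditions relating $y_k$ to the Hessian. The second allows $y_k$ to be inaccurate on steps that are not tangent to the constraints in $P$.

- Y2. For some admissible positive definite $G$, $\ |y_k-Gs_k|\le C(\delta_k+\delta_{k+1})|s_k|$.
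- Y3. $|y_k-A_*s_k|\le C(\delta_k+\delta_{k+1})|s_k|+C|J^Ts_k|$ and $y_k^Ts_k\ge s_k^TA_*s_k-C(\delta_k+\delta_{k+1})|s_k|^2$.

**Theorem 5.1** *For the BFGS method assume A1–A5, Y1 and Y2. Then*

(i) *$(x_k,\lambda_k)\to(x_*,\lambda_*)$, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded;*

(ii) *$\alpha_k=\theta_k=1$ for all large $k$;*

(iii) *$\{x_k\}$ converges $q$-superlinearly;*

(iv) *if $G=A_*$, then $|\lambda_{k+1}-\lambda_*|=o(|x_k-x_*|)$ and $\{(x_k,\lambda_k)\}$ converges $q$-superlinearly.*

*Proof.* By Theorem 4.1, $\sum_{k\le N}\delta_k=o(N)$. So Lemma 5.1 applies with $\mathcal N$ the set of all positive integers, and $\varepsilon_k^{1/k}\to0$. Since $D_k=O(k)$, (2.4) gives $|\mu_k-\lambda_*|^{1/k}\to0$.

For large $N$ some $k\in[N/2,N)$ has $\alpha_k=\theta_k=1$. Hence $\lambda_N$ is a convex combination of the $\mu_k$ with $N/2\le k<N$. It follows that $\delta_N^{1/N}\to0$, and so $\sum\delta_k<\infty$.

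By Y2 and (4.1), $\{\psi(B_k)\}$ is bounded and $\sum D_k<\infty$. The first fact gives the bounds in (i). The second gives $|(B_k-G)p_k|/|p_k|\to0$. Theorem 3.1 now gives (ii)–(iv). $\square$

When $A_*$ is indefinite, Y2 requires a sufficiently large augmentation. The next theorem does not. In its proof we show that unit steps make the following steps nearly tangential, and that long runs of shortened steps are rare because they increase $\det B_k$. Separating tangential from nontangential steps is also an idea in Byrd, Tapia and Zhang (1992).

**Theorem 5.2** *For the undamped BFGS method assume A1–A5, Y1 and Y3. Then $\{(x_k,\lambda_k)\}$ converges $r$-superlinearly to $(x_*,\lambda_*)$.*

*Proof.* Take $G=A_*+\sigma_0JJ^T$ and put $\xi_k=|J^Tp_k|/|p_k|$, which is bounded. By Y3,

$$|y_k-Gs_k|/|s_k|\le C(\delta_k+\delta_{k+1}+\xi_k). \tag{5.2}$$

By Theorem 4.1, (2.4), Lemma 3.1(ii) and Y3, there is a set $Z$ of density zero such that every $k\notin Z$ has the following properties. First, $\theta_k=1$. Second, $\mu_{k,i}>0$ for $i\in P\cap\mathcal I$, so that $\hat t_k$ vanishes on $P$. Third,

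$$\alpha_k<1\quad\text{implies}\quad\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\ge1+\tfrac12c_0 . \tag{5.3}$$

Let $Q=\{k\notin Z:\alpha_k<1\}$.

Suppose that $\varepsilon_N^{1/N}$ is bounded away from zero on an infinite set $\mathcal N$. In Steps 1 and 2 we compute densities along $\mathcal N$ and derive a contradiction.

*Step 1.* Let $U_j$ be the set of $k\ge j$ such that at least one of $k-j,\dots,k-1$ is not in $Q$. We claim that for each fixed $j$,

$$\sum_{k<N,\ k\in U_j}\xi_k=o(N). \tag{5.4}$$

By (5.1), (4.1) and the lower bound on $\varepsilon_N$, we have $\sum_{k<N}(\ln(\varepsilon_k/\varepsilon_{k+1}))_+=O(N)$. So $\{\varepsilon_k/\varepsilon_{k+1}\}$ is tight. Lemma 2.3 gives $\varepsilon\le C_T(|p|+\varepsilon^{3/2})$ at $T$-good iterations. Since $\{\varepsilon_k\}$ is null, $\{\varepsilon_k/|p_k|\}$ is also tight.

Put $g_k=|J^T(e_k+p_k)|/\varepsilon_k$ and $v_k=|J^Te_k|/\varepsilon_k$. For $k\notin Z$, (2.7) and (2.4) give $g_k\le C\gamma_k^2\varepsilon_k$. So $\{g_k\}$ is null. Moreover

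$$v_{k+1}\le\frac{\varepsilon_k}{\varepsilon_{k+1}}\big((1-\alpha_k)v_k+g_k\big),\qquad \xi_k\le\frac{\varepsilon_k}{|p_k|}(v_k+g_k).$$

By induction on $i\geq1$, the sequence that equals $v_k$ when $\alpha_{k-i}=1$ and is zero otherwise is null. The indices $k$ with $k-i\in Z$ have density zero. Taking $i=1,\dots,j$ proves (5.4).

*Step 2.* Fix $\tau\in(0,1)$. The constants $c$ and $C$ in this step do not depend on $\tau$. In coordinates where $G=I$, put

$$\Omega_k=\ln\det(I+\tau B_k^{-1})=\ln\det(B_k+\tau I)-\ln\det B_k\ge0 .$$

We have $B_{k+1}^{-1}=V^TB_k^{-1}V+ss^T/y^Ts$, where $V=I-ys^T/y^Ts$. By Y1, $|V|\le\bar v$ with $\bar v=1+C|y-s|/|s|$. Also

$$\det(I+\tau V^TB_k^{-1}V)=\det(I+\tau B_k^{-1/2}VV^TB_k^{-1/2})\le\bar v^{\,2n}\det(I+\tau B_k^{-1}).$$

Adding $\tau ss^T/y^Ts$ multiplies the determinant on the left by at most $1+C\tau$. By (5.2), every iteration satisfies

$$\Omega_{k+1}-\Omega_k\le C(\tau+\delta_k+\delta_{k+1}+\xi_k). \tag{5.5}$$

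Now suppose that $k,\dots,k+l-1$ all lie in $Q$. By (1.5) and Y1, $B_{k+l}\preceq B_k+ClI$. Hence $B_{k+l}+\tau I\preceq(1+Cl/\tau)(B_k+\tau I)$. Together with (5.3), this gives

$$\Omega_{k+l}-\Omega_k\le n\ln(1+Cl/\tau)-l\ln(1+\tfrac12c_0)\le-cl \tag{5.6}$$

for all $l\ge j$, where $j=j(\tau)\ge1/\tau$ is sufficiently large.

Let $R$ be the union of the maximal intervals of $Q\cap[0,N)$ that have length at least $j$. An index $k<N$ outside $R\cup U_j$ is less than $j$ or immediately follows one of these intervals. There are at most $j+\tau N$ such indices. Use (5.6) on $R$, and (5.4) and (5.5) elsewhere. We obtain

$$0\le\Omega_N\le-c\,\#R+C\tau N+o(N).$$

Thus $\#R\le C\tau N+o(N)$, and so $\sum_{k<N}\xi_k\le C\tau N+o(N)$. Since $\tau$ was arbitrary, this sum is $o(N)$. By (5.2) and Lemma 5.1, $\varepsilon_N^{1/N}\to0$ along $\mathcal N$. This is the required contradiction.

*Step 3.* We have shown that $\varepsilon_k^{1/k}\to0$. As in Theorem 5.1, $|\mu_k-\lambda_*|^{1/k}\to0$. It remains to find $a>0$ such that, for all large $N$, some $k\in[aN,N)\setminus Z$ has $\alpha_k=1$. Then $\lambda_N$ is a convex combination of the $\mu_k$ with $aN\le k<N$, and the theorem follows.

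By (4.1), $\ln\det B_k\ge-Ck$ and $\operatorname{tr}B_k\le Ck$ for $k\geq1$. At every iteration,

$$\ln(\det B_{k+1}/\det B_k)\ge-\ln(Cd_k)\ge-Cd_k^{1/2}.$$

By (4.2) and the Cauchy–Schwarz inequality, the sum of $d_k^{1/2}$ over $Z\cap[0,N)$ is $o(N)$. If all indices in $[aN,N)\setminus Z$ lie in $Q$, then (5.3) gives

$$\ln\det B_N\ge-CaN+c(1-a)N-o(N).$$

For small fixed $a$ and large $N$, this contradicts $\operatorname{tr}B_N\le CN$. $\square$

We now state the results for the concrete choices (1.6) and (1.7). Only A1 is a standing assumption here.

**Theorem 5.3** *Consider the BFGS method with any $x_0$, $\lambda_0\in\Lambda$, $\rho_{-1}>0$ and symmetric positive definite $B_0$.*

(i) *Suppose that $\nabla^2f\succeq cI$, the $h_i$ are convex for $i\in\mathcal I$ and affine for $i\in\mathcal E$, and (1.1) has a solution $x_*$ with a unique multiplier. Let $y_k=y_k^\ell$. Then the method is well defined. Suppose also that either*

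- (a) *$\{(x_k,\lambda_k)\}$ is bounded, or*
- (b) *$M<\infty$ and the feasible set is bounded.*

*Then the method stops at $x_*$, or all conclusions of Theorem 5.1 hold with $G=A_*$.*

(ii) *Suppose that $(x_k,\lambda_k)\to(x_*,\lambda_*)$, A4 holds, $A_*$ is positive definite, and $y_k=y_k^\ell$ for large $k$. Then all conclusions of Theorem 5.1 hold with $G=A_*$.*

(iii) *Suppose that $x_k\to x_*$, A3 and A4 hold, and $y_k$ is given by (1.7). Suppose that $v^TA_*v>\nu|v|^2$ whenever $v\ne0$ and $J^Tv=0$. Then, for the undamped update and every $\sigma\ge0$, the pair converges $r$-superlinearly. If $\sigma$ exceeds a threshold determined by the problem, $x_*$ and $\nu$, then conclusions (i)–(iii) of Theorem 5.1 hold, with or without damping.*

*Proof.* For bounded iterates, A1 gives

$$|y_k^\ell-A_*s_k|\le C(\delta_k+\delta_{k+1})|s_k| . \tag{5.7}$$

(i) By convexity $x_*-x_k$ is feasible for (1.3), and $y_k^Ts_k\ge c|s_k|^2$. So the method is well defined. The Mangasarian–Fromovitz condition at $x_*$ gives independence of the equality gradients and a feasible $\bar x$ with $h_{\mathcal I}(\bar x)<0$. The step $\bar x-x$ verifies the condition in A2 at every $x$. Under (a), assumptions A2–A5, Y1 and Y2 now hold for any infinite run, and Theorem 5.1 applies.

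We show that (b) implies (a). Consider an iteration with $|p|+|Bp|\le1$, and let $|x'-x_*|\le1$. By convexity and (2.1),

$$\begin{aligned}\mu^Th(x')&\ge\mu^T\nabla h(x)^T(x'-x-p)=(\nabla f(x)+Bp)^T(x+p-x')\\&\ge f(x)-f(x'-p)-|x+p-x'|\ \ge\ -C,\end{aligned}$$

because $f(x)-|x|$ is bounded below.

For every nonzero $v\in\Lambda$ we have $\min_{|x'-x_*|\le1}v^Th(x')<0$. Otherwise $v^Th(x_*)=0$ and $\nabla h(x_*)v=0$, and $\lambda_*+v$ would be a second multiplier. By continuity and homogeneity it follows that $|\mu|\le C$. At all other iterations with $\theta=1$ we have $|\mu|\le M$. So $\{\lambda_k\}$ is bounded.

By convexity, $\lambda_k^Tr_k\ge\lambda_k^Th(x_k)\ge-C(1+|x_k|)$. So $f(x_k)+\lambda_k^Tr_k$ is bounded below. This and (3.4) are all that is needed for (3.6), and hence $\{r_k\}$ is bounded. The iterates therefore lie in a set $\{x:|h_{\mathcal E}(x)|\le C,\ h_i(x)\le C\ (i\in\mathcal I)\}$. This convex set has the same recession cone as the feasible set, so it is bounded.

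(ii) By (5.7) and the remark following A5, the hypotheses of Theorem 5.1 hold after finitely many iterations are discarded.

(iii) Again A2 and A5 hold for the tail of the sequence. Lemma 2.1 bounds $\{\lambda_k\}$, and Y1 follows from (1.7). By (5.7),

$$|\tilde y_k-G_\sigma s_k|\le C(\delta_k+\delta_{k+1})|s_k|,\qquad G_\sigma=A_*+\sigma J\Sigma_0J^T,$$

where $\Sigma_0$ is diagonal with entries $1$ on $\mathcal E$ and $\lambda_{*,i}$ on $P\cap\mathcal I$. By Finsler's lemma, $\nu|s|^2-s^TA_*s\le C|J^Ts|^2$. Thus the maximum in (1.7) is at most $C(\delta_k+\delta_{k+1}+|J^Ts_k|/|s_k|)$. It is also nonnegative, so Y3 holds and Theorem 5.2 applies.

For large $\sigma$ the matrix $G_\sigma-\nu I$ is positive definite. The maximum in (1.7) is then at most $C(\delta_k+\delta_{k+1})$. So Y2 holds with $G=G_\sigma$, and Theorem 5.1 applies. $\square$

Finally we show that unbounded penalty parameters do occur, and that (1.8) can fail on a very simple problem.

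**Proposition 5.1** *Apply the undamped BFGS method with $M=\infty$ and $y_k=y_k^\ell$ to*

$$\text{minimize } \exp(-x)+\tfrac12x^2\quad\text{subject to } x+\tfrac12x^2\le0 .$$

*For every $x_0\in(0,\frac12)$, $\lambda_0\ge0$, $B_0>0$ and $\rho_{-1}>0$, unit steps are eventually taken, while $|p_k|/|\zeta_k|\to0$ and $\rho_k\to\infty$.*

*Proof.* Here $x_*=0$ and $\lambda_*=1$. On $(0,\frac12)$ we have $f'<0<h$. So the constraint in (1.3) is active, $t_k=0$, and

$$x_k+p_k=\frac{x_k^2}{2(1+x_k)} .$$

The iterates therefore stay in $(0,\frac12)$. For $k\ge1$ we have $B_k=y_{k-1}/s_{k-1}\le2+\lambda_k$, and so $\mu_k\le1+\frac12B_k\le2+\frac12\lambda_k$. Hence $\{\lambda_k\}$ is bounded. By Theorem 5.3(i), unit steps are eventually taken, $x_{k+1}\sim\frac12x_k^2$, and $\lambda_k-1=o(x_{k-1})$.

Since $\nabla_x\ell(x,\lambda)=3x-\frac12x^2+O(x^3)+(\lambda-1)(1+x)$, we have $B_k=3-\frac12x_{k-1}+o(x_{k-1})$. By (2.1),

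$$(\lambda_{k+1}-1)(1+x_k)=(B_k-3)x_k+O(x_k^2)\sim-\tfrac12x_{k-1}x_k .$$

Thus $\zeta_k\sim\frac12x_{k-2}x_{k-1}$, while $|p_k|\sim r_k\sim\frac12x_{k-1}^2$. So $|p_k|/\zeta_k\to0$. Finally, $\Delta_k\ge\frac12b_k$ and (3.2) give

$$\rho_k\ge\frac{2\zeta_k}{r_k}-\frac{b_k}{2r_k^2}\to\infty. \qquad\square$$

# 6 Summary and Concluding Remarks

Chiang and Tapia questioned the multiplier assumptions in the theory of the augmented Lagrangian line search. Proposition 5.1 supports their doubts: (1.8) fails from an open set of starting points on a convex problem in one variable. Theorem 3.1 shows that the assumptions are unnecessary. The line search is governed by $\chi_k$, and $\chi_k$ can tend to zero while $\rho_k$ tends to infinity.

The main results are Theorems 5.1–5.3. In the convex case they give an analogue of Powell's theorem for a method with one quadratic program per iteration, no correction steps and no restarts. Bounded matrices, the Dennis–Moré condition and unit steps are all conclusions. The proof depends on the fact that one number, $d_k$, both limits the effect of a raise and is subtracted from the trace of $B_k$ by the update.

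Several restrictions remain.

- For $M=\infty$ we assume that the pairs $(x_k,\lambda_k)$ are bounded. We have not decided whether this assumption can be dropped for convex problems.
- For nonconvex problems the global result gives only one KKT limit point.
- When $A_*$ is indefinite, the rates require $\nu$ to be below the smallest eigenvalue of the reduced Hessian, and the $q$-rate also requires a large $\sigma$.
- We have analyzed the scalar penalty rule (1.4). Production codes use vectors of penalty parameters and further heuristics, which are not covered.

No $q$-rate is claimed for the multiplier alone, and the analysis of the line search never needs one.

## REFERENCES

ARMAND, P., GILBERT, J.C. and JAN-JÉGOU, S. [2000]. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM J. Optim.*, 11, pp. 199-222.

BERAHAS, A.S., BOLLAPRAGADA, R. and SHI, J. [2024]. Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees. arXiv:2406.11144.

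BOGGS, P.T., TOLLE, J.W. and WANG, P. [1982]. On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control Optim.*, 20, pp. 161-171.

BONNANS, J.F. [1994]. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29, pp. 161-186.

BYRD, R.H. and NOCEDAL, J. [1989]. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, pp. 727-739.

BYRD, R.H. and NOCEDAL, J. [1991]. An analysis of reduced Hessian methods for constrained optimization. *Math. Prog.*, 49, pp. 285-323.

BYRD, R.H., TAPIA, R.A. and ZHANG, Y. [1992]. An SQP augmented Lagrangian BFGS algorithm for constrained optimization. *SIAM J. Optim.*, 2, pp. 210-241.

CHIANG, J. and TAPIA, R.A. [1989]. Convergence rates for the variable, the multiplier, and the pair in SQP methods. TR89-2, Department of Mathematical Sciences, Rice University.

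DENNIS, J.E., JR. and MORÉ, J.J. [1974]. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28, pp. 549-560.

FERNÁNDEZ, D., IZMAILOV, A.F. and SOLODOV, M.V. [2010]. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. *SIAM J. Optim.*, 20, pp. 3312-3334.

FONTECILLA, R., STEIHAUG, T. and TAPIA, R.A. [1987]. A convergence theory for a class of quasi-Newton methods for constrained optimization. *SIAM J. Numer. Anal.*, 24, pp. 1133-1151.

GILL, P.E., MURRAY, W., SAUNDERS, M.A. and WRIGHT, M.H. [1986]. Some theoretical properties of an augmented Lagrangian merit function. TR SOL 86-6, Department of Operations Research, Stanford University.

HOFFMAN, A.J. [1952]. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, pp. 263-265.

MARATOS, N. [1978]. Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. thesis, University of London.

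MURRAY, W. and PRIETO, F.J. [1995]. A sequential quadratic programming algorithm using an incomplete solution of the subproblem. *SIAM J. Optim.*, 5, pp. 590-640.

POWELL, M.J.D. [1976]. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *Nonlinear Programming*, SIAM-AMS Proceedings, 9, pp. 53-72.

POWELL, M.J.D. [1978]. A fast algorithm for nonlinearly constrained optimization calculations. *Lecture Notes in Mathematics*, 630, Springer-Verlag, pp. 144-157.

POWELL, M.J.D. and YUAN, Y. [1986]. A recursive quadratic programming algorithm that uses differentiable exact penalty functions. *Math. Prog.*, 35, pp. 265-278.

SCHITTKOWSKI, K. [1981]. The nonlinear programming method of Wilson, Han, and Powell with an augmented Lagrangian type line search function. Part 1: Convergence analysis. *Numer. Math.*, 38, pp. 83-114.

SCHITTKOWSKI, K. [1983]. On the convergence of a sequential quadratic programming method with an augmented Lagrangian line search function. *Math. Operationsforsch. Statist. Ser. Optim.*, 14, pp. 197-216.

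TAPIA, R.A. [1988]. On secant updates for use in general constrained optimization. *Math. Comp.*, 51, pp. 181-202.

WU, Y., WANG, Y. and HU, Y. [2026]. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313.
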